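# Undamped ASPDC: The Exact Regularization Threshold under Arbitrary Sampling for Ill-Conditioned Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ASPDC method of Liang et al. overwrites one dual coordinate per iteration with the current loss derivative. It has no step size, and its known guarantees require the regularization to be large relative to the longest sample. We ask how far the regularization can be lowered by changing only the sampling probabilities, and we give the exact answer. Suitable probabilities exist if and only if the samples can be ordered so that each has ridge leverage score below one with respect to its predecessors. This criterion is exact for every prescribed range of loss curvatures, and it covers all strongly convex regularizers. For strongly convex losses on tall random data, the threshold is set by the shortest samples, and convergence is obtained by reversing importance sampling. We also prove a lower bound on the iteration count and attain it up to a constant on a class of tall data. A corollary determines when randomized Gauss–Seidel can converge with relaxation parameters above two.

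**Keywords:** stochastic optimization; empirical risk minimization; dual coordinate ascent; non-uniform sampling; leverage scores; mean-square stability

## 1. Introduction

We study the regularized empirical risk minimization problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+g(w)\Big\},\tag{1}$$

where $x_1,\dots,x_n\in\mathbb R^d$ are samples, the losses $\phi_i$ are convex and $\frac1\gamma$-smooth, and $g$ is $\lambda$-strongly convex. Three examples are:

1. Ridge regression, with $\phi_i(z)=\frac1{2\gamma}(z-y_i)^2$ and $g(w)=\frac\lambda2\|w\|^2$.
2. The elastic net, which adds a multiple of $\|w\|_1$ to this regularizer.
3. Logistic regression, with $\phi_i(z)=\log(1+e^{-y_iz})$ and either regularizer.

The dual of (1) is

$$\max_{\alpha\in\mathbb R^n}\Big\{D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(\alpha_i)-g^*\Big(-\frac1n\sum_{i=1}^n\alpha_ix_i\Big)\Big\},\tag{2}$$

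and a dual point determines the primal point $w(\alpha)=\nabla g^*(-\frac1n\sum_i\alpha_ix_i)$.

Stochastic dual coordinate ascent (SDCA) [2] improves one coordinate of $\alpha$ at a time. Its subproblem contains a quadratic term that anticipates the reaction of $w(\alpha)$ and damps the step. Liang et al. [1] delete this term. Their method, ASPDC, simply sets $\alpha_i\leftarrow\phi_i'(x_i^Tw(\alpha))$. The size of the deleted term is measured by

$$\theta_i=\frac{\|x_i\|^2}{\lambda n\gamma},\qquad\theta_{\max}=\max_i\theta_i.$$

The analysis in [1] covers $\theta_{\max}\le1/4$. For smaller $\lambda$, that paper introduces a second method, ASPDC-i, whose outer loop inflates the regularization.

There is an evident obstacle to going below this range without the outer loop. In ridge regression, every nontrivial update of a sample with $\theta_i>1$ decreases the dual objective, and every sample must be updated infinitely often. We show that such updates can nevertheless be part of a linearly convergent method, and we determine exactly when.

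**Paper Organization.** Section 2 reviews earlier work and poses the question. Section 3 gives the assumptions. Section 4 proves a convergence rate for ASPDC with layered sampling. Section 5 derives the exact threshold, the cost of working below the usual range, and two extensions. Section 6 contains worked examples, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Related Work

With an $\ell_2$ regularizer, the ASPDC update coincides with Mairal's MISO$\mu$ [3]. Like Finito [4], that method was analyzed under a "big data" condition, which asks that $n$ be at least twice the condition number. The proximal version of Lin, Mairal and Harchaoui [5] damps its steps by the factor $\min\{1,1/(2\theta_{\max})\}$, so it covers the undamped update when $\theta_{\max}\le1/2$. Beyond this range, existing methods change the step [5,6] or add a proximal outer loop [1,5,7].

Non-uniform sampling is well understood for damped methods. Zhao and Zhang [8] draw long samples more often and obtain the complexity $O((n+\sum_i\theta_i)\log\frac1\epsilon)$ for SDCA. Dual-free SDCA allows arbitrary probabilities, with step sizes adjusted to them [9].

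On ridge regression, ASPDC is randomized Gauss–Seidel with relaxation parameters $1+\theta_i$. The standard theory treats parameters in $(0,2)$ [10], which corresponds to $\theta_{\max}<1$. For a given distribution, the mean-square stability of a random linear iteration is decided by the spectrum of an operator on matrices. See Défossez and Bach [11] and Mulayoff and Michaeli [12] for stochastic gradient descent, and Lale et al. [13] for asynchronous linear systems.

We use three ideas from earlier work. Testing the second-moment operator on particular matrices gives necessary conditions for stability, and [12] does this with the identity and with a rank-one projector. Stabilizing a matrix through widely separated diagonal scales goes back to Fisher and Fuller [14]. Leverage scores taken with respect to preceding samples were used for matrix approximation by Cohen, Musco and Pachocki [15].

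Since ASPDC has no step size, its sampling distribution is its only adjustable part. This suggests a question that, to our knowledge, has not been posed: *"For which data and which $\lambda$ does some sampling distribution make the unmodified ASPDC update converge?"* Our answer has three parts.

- **An exact threshold.** Such a distribution exists if and only if an explicit leverage quantity $\ell^*$ is below one (Theorem 2). The ratio $\theta_{\max}/\ell^*$ can be exponential in $n$.
- **An explicit distribution.** When $\ell^*<1$, we give probabilities and a global linear rate for non-quadratic losses and any strongly convex $g$ (Theorem 1).
- **The price of removing the damping.** On ridge regression, every distribution needs order $\max\{n,\sum_i\theta_i^2\}\log\frac1\epsilon$ iterations as $\epsilon\to0$. This order is attained on a class of tall data (Theorem 3).

**Table 1.** Conditions for convergence of the undamped update.

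| Result | Problems | Condition | Type |
|---|---|---|---|
| ASPDC [1] | smooth losses, $\ell_2$ regularizer | $\theta_{\max}\le1/4$ | sufficient |
| Proximal MISO [5] | smooth losses, general $g$ | $\theta_{\max}\le1/2$ | sufficient |
| Relaxed Gauss–Seidel [10] | quadratics | $\theta_{\max}<1$ | sufficient |
| Theorem 2 | smooth losses, general $g$ | $\ell^*<1$ | necessary and sufficient |

## 3. Assumptions and Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\|u\|_M^2=u^TMu$. The samples need not be normalized.

**Assumption 1.** *Each $\phi_i:\mathbb R\to\mathbb R$ is $\frac1\gamma$-smooth and $\mu$-strongly convex, where $0\le\mu\le\frac1\gamma$.*

The value $\mu=0$ is allowed, and the squared loss has $\mu=1/\gamma$. Since $\mu$ concerns only the scalar losses, a positive $\mu$ does not make $P$ well-conditioned.

**Assumption 2.** *The regularizer $g$ is proper, closed and $\lambda$-strongly convex, with $\lambda>0$.*

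For $S\subseteq[n]$, define

$$M_S=\lambda nI+\mu\sum_{j\in S}x_jx_j^T,\qquad\ell_i(S)=\frac1\gamma x_i^TM_S^{-1}x_i.$$

The score $\ell_i(S)$ does not increase as $S$ grows, and $\ell_i(\emptyset)=\theta_i$. For ridge regression, it is the factor by which an update of $\alpha_i$ overshoots when the coordinates in $S$ are kept optimal. Our central quantity is

$$\ell^*=\min_{\pi}\ \max_{k\in[n]}\ \ell_{\pi(k)}\big(\{\pi(1),\dots,\pi(k-1)\}\big),\tag{3}$$

where $\pi$ ranges over all orderings of $[n]$.

We consider only dual points with $D(\alpha)>-\infty$. At such a point, put $w=w(\alpha)$ and

$$r_i=\phi_i'(x_i^Tw)-\alpha_i,\qquad B_i=\phi_i(x_i^Tw)+\phi_i^*(\alpha_i)-\alpha_ix_i^Tw,\qquad G(\alpha)=P(w)-D(\alpha).$$

Thus $G$ is the duality gap.

**Lemma 1.** *The following hold.*

1. *$G(\alpha)=\frac1n\sum_iB_i$, and $B_i\ge\frac\gamma2r_i^2$ for every $i$.*
2. *$\ell^*=\max_{S\subsetneq[n]}\min_{i\notin S}\ell_i(S)$.*

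**Proof.** See Appendix A.1. □

## 4. ASPDC with Layered Sampling

Algorithm 1 is the method of [1], with the uniform distribution replaced by a probability vector $p$. The update does not depend on $p$. We write $p_{\min}=\min_ip_i$.

**Algorithm 1** ASPDC with sampling distribution $p$

1. Input $\alpha^{(0)}$ and $p$.
2. For $t=0,1,2,\dots$:
   - set $w^{(t)}=w(\alpha^{(t)})$;
   - draw $i\sim p$, independently of the past;
   - set $\alpha_i^{(t+1)}=\phi_i'(x_i^Tw^{(t)})$ and keep the other coordinates.

The dual objective need not increase along this iteration. We therefore work with a family of bounds in which the losses in a set $S$ are kept exact:

$$\Psi_S(u,\alpha)=\sum_{j\in S}\phi_j(x_j^Tu)+\sum_{j\notin S}\big[\alpha_jx_j^Tu-\phi_j^*(\alpha_j)\big]+ng(u).$$

Let $w_S$ minimize $\Psi_S(\cdot,\alpha)$, and put $F_S(\alpha)=n\min P-\Psi_S(w_S,\alpha)$. Note that $w_\emptyset=w$.

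**Lemma 2.** *For every $S\subseteq[n]$,*

$$0\le F_S(\alpha)\le nG(\alpha),\qquad\|w_S-w\|_{M_S}^2\le2\sum_{j\in S}B_j.\tag{4}$$

*Let $\alpha^+$ result from updating coordinate $i$. If $i\in S$, then $F_S$ is unchanged. If $i\notin S$, then*

$$F_S(\alpha)-F_S(\alpha^+)\ge(1-\ell_i(S))B_i+r_ix_i^T(w_S-w).\tag{5}$$

**Proof.** See Appendix A.2. □

A sample with $\ell_i(S)<1$ thus makes progress on $F_S$, up to an error controlled by the gaps inside $S$. This suggests drawing the samples in $S$ more often.

A *layering with margin $\delta\in(0,1]$* is a partition of $[n]$ into nonempty sets $I_0,\dots,I_{K-1}$ such that

$$\ell_i(S_m)\le1-\delta\quad\text{for all }i\in I_m,\qquad\text{where }S_m=I_0\cup\dots\cup I_{m-1}\text{ and }S_0=\emptyset.\tag{6}$$

**Theorem 1.** *Suppose that a layering with margin $\delta$ is given. Put $\theta=\max\{1,\theta_{\max}\}$, and take any $h\ge1$ with*

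$$\frac1\gamma\sum_{i\notin I_0}x_ix_i^T\preceq hM_{I_0}.\tag{7}$$

*Let $q=605\,\theta h/\delta^3$, and let $p_i$ be proportional to $q^{-m}$ for $i\in I_m$. Then, under Assumptions 1 and 2, Algorithm 1 satisfies*

$$E\,G(\alpha^{(t)})\le\frac1\rho(1-\rho)^t\,G(\alpha^{(0)})\tag{8}$$

*with $\rho=\frac25\delta p_{\min}$.*

**Proof.** Put $c=5\theta/\delta$ and

$$V=\frac4{5n}\sum_{k=0}^{K-1}c^{\,k-K+1}F_{S_k}.$$

Since $c\ge5$, (4) gives $0\le V\le G$. In Appendix A.3 we prove

$$V(\alpha)-E\,V(\alpha^+)\ge\rho\,G(\alpha).\tag{9}$$

The weights $c^k$ ensure that the gain of a sample at its own layer exceeds its losses at earlier layers. The probabilities $q^{-m}$ then make the error terms in (5) small.

By (9) and $V\le G$, we have $E\,V(\alpha^{(t)})\le(1-\rho)^tG(\alpha^{(0)})$. By (9) and $V\ge0$, we have $\rho\,E\,G(\alpha^{(t)})\le E\,V(\alpha^{(t)})$. Together these give (8). □

When $\theta_{\max}<1$, one layer suffices and the sampling is uniform. In that case (5) shows directly that $V=F_\emptyset/n$ satisfies (9) with $\rho=(1-\theta_{\max})/n$. In the range of [1], this gives $\rho\ge3/(4n)$ in place of $1/(2n)$.

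## 5. ASPDC for Ill-Conditioned Problems

### 5.1. The Exact Threshold

Layers can be found greedily.

**Algorithm 2** Construction of layers

1. Set $S_0=\emptyset$ and $m=0$.
2. While $S_m\ne[n]$:
   - set $I_m=\{i\notin S_m:\ell_i(S_m)<1\}$;
   - if $I_m$ is empty, report failure;
   - otherwise set $S_{m+1}=S_m\cup I_m$ and increase $m$ by one.

We now show that if this construction fails, then so does every sampling distribution. Call $p$ *convergent* for a problem if $E\,G(\alpha^{(t)})\to0$ from every starting point.

For $S\subsetneq[n]$, let $Q_S$ be the problem with $g(w)=\frac\lambda2\|w\|^2$ and

$$\phi_i(z)=\frac{\sigma_i}2(z-y_i)^2,\qquad\sigma_i=\begin{cases}\mu,&i\in S,\\1/\gamma,&i\notin S,\end{cases}$$

where the targets $y_i$ are arbitrary. When $\mu=1/\gamma$, every $Q_S$ is ridge regression.

**Lemma 3.** *If $p$ is convergent for $Q_S$, then*

$$\sum_{i\notin S}p_i\big(\ell_i(S)^2-1\big)<0.\tag{10}$$

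*For ridge regression, whether $p$ is convergent does not depend on $y$. If it is not, then for each fixed starting point, $E\,G(\alpha^{(t)})\not\to0$ for almost every $y$.*

**Proof.** See Appendix A.4. □

**Theorem 2.** *Fix the samples and the constants $\lambda,\gamma,\mu$. The following are equivalent.*

(a) *$\ell^*<1$.*

(b) *There are $p$ and $\rho\in(0,1)$ such that (8) holds for all losses and regularizers satisfying Assumptions 1 and 2.*

(c) *Every problem satisfying Assumptions 1 and 2 has a convergent distribution.*

*In particular, a ridge regression problem has a convergent distribution if and only if $\ell^*<1$, computed with $\mu=1/\gamma$.*

**Proof.** Suppose that $\ell^*<1$. By Lemma 1, every proper subset $S$ has some $i\notin S$ with $\ell_i(S)<1$. Algorithm 2 therefore produces a layering with a positive margin, and Theorem 1 gives (b). Clearly (b) implies (c).

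Suppose that $\ell^*\ge1$. By Lemma 1, there is $S\subsetneq[n]$ with $\ell_i(S)\ge1$ for all $i\notin S$. Then (10) fails for every $p$, so $Q_S$ has no convergent distribution. □

The quantity $\ell^*$ is continuous and nonincreasing in $\lambda$. Condition (a) therefore reads $\lambda>\lambda_c$ for a critical value $\lambda_c$. Since $\min_i\theta_i\le\ell^*\le\theta_{\max}$,

$$\min_i\|x_i\|^2\le n\gamma\lambda_c\le\max_i\|x_i\|^2.$$

The upper bound is an equality if $\mu=0$ or if all samples have the same length. In these cases, non-uniform sampling cannot improve the threshold. Section 6.1 shows that for $\mu>0$ and tall random data, the threshold is asymptotically at the lower end.

### 5.2. The Cost of Undamped Steps

Taking $S=\emptyset$ in (10) shows that every convergent distribution for ridge regression satisfies

$$\sum_ip_i\theta_i^2<1.\tag{11}$$

Long samples must therefore be drawn rarely, which limits the rate.

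**Theorem 3.** *Let $N=\max\{n,\sum_i\theta_i^2\}$.*

1. *Consider ridge regression with any $p$ and any starting point. For almost every $y$, either $E\,G(\alpha^{(t)})\not\to0$, or there is $c_0>0$ such that $E\,G(\alpha^{(t)})\ge c_0(1-1/N)^t$ for all $t$.*

2. *Let $\mu>0$ and $\theta_{\max}\ge1$. Suppose that a nonempty set $I_0$ of $n_0$ samples satisfies $\theta_j\le\frac12$ for $j\in I_0$ and $\ell_i(I_0)\le\frac12$ for $i\notin I_0$. Suppose also that, for some $C\ge1$,*
$$\frac1n\sum_{i=1}^nx_ix_i^T\preceq\frac{C\theta_{\max}}{n_0}\sum_{j\in I_0}x_jx_j^T.$$
*Then a distribution taking two values satisfies (8) with $1/\rho=O\big(Cn\theta_{\max}^2/(\mu\gamma)\big)$.*

**Proof.** For part 1, Lemma 3 covers distributions that are not convergent. If $p$ is convergent, then (11) and $p_{\min}\le1/n$ give $p_{\min}\le1/N$. An index $i$ with $p_i=p_{\min}$ is missed in the first $t$ draws with probability at least $(1-1/N)^t$. Since $D$ is $\frac\gamma n$-strongly concave, on that event

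$$G(\alpha^{(t)})\ge\frac\gamma{2n}\big(\alpha_i^{(0)}-\alpha_i^*\big)^2,$$

where $\alpha^*$ is the dual solution. The right side is positive for almost every $y$, because $\alpha^*$ is an invertible linear function of $y$ (Appendix A.4).

For part 2, apply Theorem 1 to $I_0$ and its complement, with $\delta=\frac12$ and $h=C\theta_{\max}n/(\mu\gamma n_0)$. Then $1/\rho=5(n_0q+n-n_0)$ and $n_0q=4840\,Cn\theta_{\max}^2/(\mu\gamma)$. □

For ridge regression, the two parts match whenever $C=O(1)$ and a fixed fraction of the $\theta_i$ are comparable to $\theta_{\max}$. For example, let $d=1$, let half of the samples have $\theta_i=\frac12$, and let the other half have $\theta_i=\theta_{\max}\in[1,n/8]$. Part 2 then applies with $C=2$.

The Cauchy–Schwarz inequality gives $n+\sum_i\theta_i\le2N$. Hence, for ridge regression with generic targets, removing the damping never improves the asymptotic complexity of [8] by more than a constant factor, whatever the samples and the probabilities.

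### 5.3. Extensions

The threshold has an exact counterpart for a fixed damping factor, as used in [5].

**Theorem 4.** *Let $\beta\in(0,1]$, and replace the update by $\alpha_i\leftarrow\alpha_i+\beta r_i$. Then Theorem 2 holds with the condition $\ell^*<1$ replaced by $\beta(1+\ell^*)<2$.*

**Corollary 1.** *Let $H$ be symmetric positive definite, and let $\omega_1,\dots,\omega_n>0$. Consider the iteration for $Hz=b$ that draws $i\sim p$ independently and sets*

$$z_i\leftarrow z_i-\omega_i(Hz-b)_i/H_{ii}.$$

*Some $p$ makes it converge in mean square from every starting point if and only if the unknowns can be ordered so that the pivots $d_i$ of symmetric Gaussian elimination satisfy $\omega_id_i<2H_{ii}$ for all $i$.*

The first pivot is a diagonal entry, and $d_i\le H_{ii}$ always holds. For equal parameters, Corollary 1 therefore returns the classical condition $\omega<2$.

For the logistic loss, where $\mu=0$, the leverage criterion still gives local convergence.

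**Corollary 2.** *Let $w^*$ solve (1), and put $\alpha_i^*=\phi_i'(x_i^Tw^*)$. Suppose that each $\phi_i$ is twice continuously differentiable, with $\sigma_i=\phi_i''(x_i^Tw^*)>0$. Suppose that the vectors $\sqrt{\sigma_i}\,x_i$ have $\ell^*<1$, computed with $\mu=\gamma=1$. Then there is a distribution $p$ for which the probability that $w^{(t)}\to w^*$ geometrically tends to one as $\alpha^{(0)}\to\alpha^*$.*

The three proofs are in Appendix A.5.

## 6. Worked Examples

All examples in this section are analytical.

### 6.1. Tall Random Data

Fix $d$, $\gamma$, $\mu>0$ and $s>0$, and put $\lambda=s/(n\gamma)$. Let the samples be independent draws from a density on the unit ball, and let $r_0$ be the essential infimum of $\|x\|$. If $s\le r_0^2$, then every $\theta_i\ge1$, so $\ell^*\ge1$.

If $s>r_0^2$, then almost surely, for all large $n$, some distribution satisfies (8) with $1/\rho=O(n)$. To see this, choose $\delta\in(0,1)$ so that the event $\|x\|^2\le(1-\delta)s$ has positive probability, and let $I_0$ index the samples in this event. Because $x$ has a density, its second moment restricted to this event is positive definite. By the strong law of large numbers, there is $\nu>0$ such that eventually $M_{I_0}\succeq\mu\nu nI$.

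Hence $\ell_i(I_0)\le1/(\mu\gamma\nu n)\le1-\delta$ for large $n$, and at most two layers are needed. Condition (7) holds with $h=\max\{1,1/(\mu\gamma\nu)\}$, and $\theta_{\max}\le1/s$. So $q$ is bounded independently of $n$, and $p_{\min}\ge1/(qn)$, which proves the claim.

In contrast, (11) shows that uniform sampling fails on ridge regression for large $n$ whenever $s^2<E\|x\|^4$. By Chebyshev's sum inequality, so does every rule in which $p_i$ increases with $\|x_i\|$.

For the uniform density on the ball, $r_0=0$ and $E\|x\|^4=d/(d+4)$. The $O(n\log\frac n\epsilon)$ bound, proved in [1] for $s\ge4$, thus holds for **every** fixed $s>0$, with a constant depending on $s$, $d$ and $\mu\gamma$. Uniform sampling and importance sampling both fail on ridge regression for $s<\sqrt{d/(d+4)}$.

### 6.2. Exponentially Small Regularization

Take ridge regression with $d=1$ and $\theta_i=\frac12(\frac32)^{i-1}$. Then

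$$\ell_i(\{1,\dots,i-1\})=\frac{\theta_i}{1+\sum_{j<i}\theta_j}=\frac12.$$

A convergent distribution therefore exists, although $\theta_{\max}$ is exponential in $n$.

### 6.3. Geometric Probabilities Can Be Necessary

Take ridge regression with $d=n$, $\gamma=1$ and $\lambda n=8/9$. Let $x_1=e_1/\sqrt2$, and let $x_i=(e_{i-1}+e_i)/\sqrt2$ for $i\ge2$. By (A4) below, the numbers $s_i=1+\ell_i(\{1,\dots,i-1\})$ are the pivots of a positive definite tridiagonal matrix. They satisfy

$$s_1=\frac{25}{16},\qquad s_i=\frac{17}8-\frac{81}{256\,s_{i-1}}.$$

By induction, $s_i<1007/512<2$. Hence $\ell^*<1$.

Now let $S=\{1,\dots,k-1\}$. Each $x_i$ with $i>k$ is orthogonal to the samples in $S$, so $\ell_i(S)=9/8$. Inequality (10) gives $p_k>\frac{17}{64}\sum_{i>k}p_i$. Every convergent distribution therefore has

$$p_n\le(64/81)^{n-1}.$$

By the argument for part 1 of Theorem 3, convergence takes exponentially many iterations. The exponential dependence on the number of layers in Theorem 1 thus cannot be removed.

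### 6.4. Independence of the Draws Matters

Take ridge regression with $n=2$, $d=1$ and $(\theta_1,\theta_2)=(\frac25,2)$. Here $\ell^*=10/7$, so no distribution is convergent. By (A2) below, however, one cyclic sweep has determinant $\theta_1\theta_2=\frac45$ and trace $\theta_1\theta_2-\theta_1-\theta_2=-\frac85$. Its eigenvalues are $-\frac45\pm\frac25\mathrm i$, which lie inside the unit disk. The cyclic order converges on a problem where every independent sampling rule fails.

## 7. Conclusions and Future Work

Some sampling distribution makes the undamped ASPDC update converge on a whole curvature class exactly when the samples admit an ordering with all leverage scores below one. For strongly convex losses, short samples can stabilize much longer ones if they are drawn often enough. On ridge regression, the cost of omitting the damping is at least quadratic in the $\theta_i$. Damping therefore remains the more efficient choice when these numbers are large.

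The converse concerns independent sampling and convergence in expectation. The thresholds for almost sure convergence and for the best deterministic order remain open. We have not optimized the constants in Theorem 1.

## Appendix A

### Appendix A.1. Proof of Lemma 1

By the definition of $w=w(\alpha)$,

$$D(\alpha)=\frac1n\sum_i[\alpha_ix_i^Tw-\phi_i^*(\alpha_i)]+g(w).$$

Subtracting this from $P(w)$ gives $G=\frac1n\sum_iB_i$.

The function $\psi_i(a)=a\,x_i^Tw-\phi_i^*(a)$ is $\gamma$-strongly concave. Its maximum is $\phi_i(x_i^Tw)$, attained at $a=\alpha_i+r_i$. Hence

$$B_i=\psi_i(\alpha_i+r_i)-\psi_i(\alpha_i)\ge\frac\gamma2r_i^2.$$

For part 2, let $L$ denote the max–min expression. Build an ordering by always appending a sample of smallest score with respect to those already chosen. All scores in this ordering are at most $L$, so $\ell^*\le L$.

Conversely, let $S$ attain $L$ and take any ordering. The first sample $i$ outside $S$ has all its predecessors in $S$. Its score is therefore at least $\ell_i(S)\ge L$. Hence $\ell^*\ge L$. □

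### Appendix A.2. Proof of Lemma 2

The Fenchel–Young inequality gives $\Psi_\emptyset\le\Psi_S\le nP$. Since $\min_u\Psi_\emptyset(u,\alpha)=nD(\alpha)$, minimizing over $u$ yields

$$0\le F_S\le n(\min P-D(\alpha))\le nG.$$

The function $\Psi_S(\cdot,\alpha)-\frac12\|\cdot\|_{M_S}^2$ is convex. Therefore

$$\Psi_S(u,\alpha)\ge\Psi_S(w_S,\alpha)+\tfrac12\|u-w_S\|_{M_S}^2\quad\text{for all }u.\tag{A1}$$

Take $u=w$, and use $\Psi_S(w_S,\alpha)\ge\min_u\Psi_\emptyset(u,\alpha)=\Psi_\emptyset(w,\alpha)$. This gives

$$\tfrac12\|w-w_S\|_{M_S}^2\le\Psi_S(w,\alpha)-\Psi_\emptyset(w,\alpha)=\sum_{j\in S}B_j,$$

which completes (4).

If $i\in S$, then $\Psi_S$ does not involve $\alpha_i$. If $i\notin S$, then

$$\Psi_S(u,\alpha^+)=\Psi_S(u,\alpha)+B_i+r_ix_i^T(u-w).$$

Inserting (A1) and minimizing over $u$, we obtain

$$F_S(\alpha)-F_S(\alpha^+)\ge B_i+r_ix_i^T(w_S-w)-\frac\gamma2r_i^2\,\ell_i(S).$$

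Now (5) follows from $\frac\gamma2r_i^2\le B_i$. □

### Appendix A.3. Proof of Inequality (9)

Write $p_i=q^{-m}/Z$ for $i\in I_m$, where $Z$ is the normalizing constant. Put

$$\eta=\frac\delta{11\sqrt h},\qquad\mathcal B_m=\sum_{i\in I_m}B_i,\qquad Y_m=\eta^{2m}\mathcal B_m,\qquad W=\sum_{k=0}^{K-1}c^kF_{S_k}.$$

Then $c/q=\eta^2$. A sample in $I_m$ lies outside $S_k$ exactly when $k\le m$. Since $w_{S_0}=w$, Lemma 2 gives

$$Z\big(W(\alpha)-E\,W(\alpha^+)\big)\ge T_1+T_2,$$

where

$$T_1=\sum_mq^{-m}\sum_{i\in I_m}B_i\sum_{k=0}^mc^k(1-\ell_i(S_k)),\qquad T_2=\sum_mq^{-m}\sum_{k=1}^mc^k\sum_{i\in I_m}r_ix_i^T(w_{S_k}-w).$$

*The main term.* For $i\in I_m$, use (6) when $k=m$, and use $\ell_i(S_k)\le\theta$ when $k<m$. Then

$$\sum_{k=0}^mc^k(1-\ell_i(S_k))\ge\delta c^m-\tfrac54\theta c^{m-1}=\tfrac34\delta c^m.$$

Hence $T_1\ge\frac34\delta\sum_mY_m$.

*The error term.* Let $1\le k\le m$. By (7), we have $\frac1\gamma\sum_{i\in I_m}x_ix_i^T\preceq hM_{I_0}\preceq hM_{S_k}$. The Cauchy–Schwarz inequality, Lemma 1 and (4) give

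$$\Big|\sum_{i\in I_m}r_ix_i^T(w_{S_k}-w)\Big|\le\Big(\gamma\sum_{i\in I_m}r_i^2\Big)^{1/2}\sqrt h\,\|w_{S_k}-w\|_{M_{S_k}}\le2\sqrt h\sum_{j<k}\sqrt{\mathcal B_m\mathcal B_j}.$$

Moreover,

$$q^{-m}c^k\sqrt{\mathcal B_m\mathcal B_j}=c^{k-m}\eta^{m-j}\sqrt{Y_mY_j},\qquad\sum_{k\le m}c^{k-m}\le\tfrac54.$$

Therefore

$$|T_2|\le\frac52\sqrt h\sum_{j<m}\eta^{m-j}\sqrt{Y_mY_j}\le\frac52\sqrt h\,\frac\eta{1-\eta}\sum_mY_m\le\frac\delta4\sum_mY_m.$$

The second step applies the Cauchy–Schwarz inequality for each value of $m-j$. The third uses $\eta\le1/11$.

*Conclusion.* Since $\eta<1$ and $p_{\min}=q^{-(K-1)}/Z$,

$$W(\alpha)-E\,W(\alpha^+)\ge\frac\delta{2Z}\eta^{2(K-1)}\sum_iB_i=\frac\delta2c^{K-1}p_{\min}\,nG(\alpha).$$

Multiplying by $\frac4{5n}c^{1-K}$ gives (9). □

### Appendix A.4. Proof of Lemma 3

*Step 1: a symmetric form of the iteration.* Assume first that $\mu>0$. Let $\alpha^*$ be the dual solution of $Q_S$, and put

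$$a_i=\frac{\alpha_i-\alpha_i^*}{\sqrt{\sigma_i}},\qquad u_i=\sqrt{\frac{\sigma_i}{\lambda n}}\,x_i,\qquad A=I+UU^T,$$

where $U$ has rows $u_i^T$. Since $w(\alpha)=-\frac1{\lambda n}\sum_j\alpha_jx_j$, an update of coordinate $i$ sets $a_i^+=-u_i^TU^Ta$. Also, $B_i=r_i^2/(2\sigma_i)$. Thus

$$a^+=a-e_ie_i^TAa,\qquad G=\frac1{2n}\|Aa\|^2.\tag{A2}$$

Put $\xi=A^{1/2}a$ and $v_i=A^{1/2}e_i$. The update becomes $\xi^+=R_i\xi$, where $R_i=I-v_iv_i^T$ is symmetric. Because $A$ is positive definite, $E\,G(\alpha^{(t)})\to0$ if and only if $E\|\xi^{(t)}\|^2\to0$.

*Step 2: second moments.* The operator $\mathcal T(Y)=\sum_ip_iR_iYR_i$ on symmetric matrices is self-adjoint for the trace inner product, and

$$E[\xi^{(t)}\xi^{(t)T}]=\mathcal T^t(\xi^{(0)}\xi^{(0)T}).$$

The matrices $\xi\xi^T$ span the symmetric matrices. So if $p$ is convergent, then $\mathcal T^t\to0$, and every eigenvalue of $\mathcal T$ is below one. Hence $\operatorname{tr}(Y\mathcal T(Y))<\operatorname{tr}(Y^2)$ for every symmetric $Y\ne0$.

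*Step 3: the test matrix.* Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{v_j:j\in S\}^\perp$. It is nonzero because $S\ne[n]$. With $s_i=v_i^T\Pi v_i$, we have

$$\operatorname{tr}(\Pi R_i\Pi R_i)=\operatorname{tr}\Pi-2s_i+s_i^2.$$

Since $s_i=0$ for $i\in S$, Step 2 with $Y=\Pi$ gives

$$\sum_{i\notin S}p_is_i(s_i-2)<0.\tag{A3}$$

For $i\notin S$, the number $s_i$ is the squared distance from $v_i$ to $\operatorname{span}\{v_j:j\in S\}$. The Gram matrix of the $v_j$ is $A$. Writing $U_S$ for the rows of $U$ in $S$, the Woodbury identity gives

$$s_i=A_{ii}-A_{iS}A_{SS}^{-1}A_{Si}=1+u_i^T(I+U_S^TU_S)^{-1}u_i=1+\ell_i(S).\tag{A4}$$

Substituting (A4) into (A3) proves (10).

If $\mu=0$, the coordinates in $S$ are identically zero, and drawing one of them changes nothing. Define $a$ and $A$ on the remaining coordinates, and set $v_j=0$ for $j\in S$. The same argument applies with $\Pi=I$ and $s_i=1+\theta_i=1+\ell_i(S)$.

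*Step 4: generic targets.* For ridge regression, the iteration (A2) does not involve $y$. By Minkowski's inequality, the initial errors $a^{(0)}$ with $E\|a^{(t)}\|^2\to0$ form a linear subspace. This subspace is proper if $p$ is not convergent. With $X$ the matrix whose rows are $x_i^T$,

$$\alpha^*=-\Big(\gamma I+\frac{XX^T}{\lambda n}\Big)^{-1}y.$$

So for fixed $\alpha^{(0)}$, the error $a^{(0)}$ is an invertible affine function of $y$. It avoids a given proper subspace for almost every $y$. □

### Appendix A.5. Proofs of Theorem 4 and Corollaries 1 and 2

**Proof of Theorem 4.** Put $\tau=2/\beta-1$, so that the condition reads $\ell^*<\tau$. Define

$$\widetilde B_i=B_i+\frac\gamma2(1-\beta)r_i^2\ge\frac\gamma2(2-\beta)r_i^2.$$

Strong concavity of the function $\psi_i$ from Appendix A.1 gives $\psi_i(\alpha_i+\beta r_i)-\psi_i(\alpha_i)\ge\beta\widetilde B_i$. For $i\notin S$, the minimization in Appendix A.2 now yields

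$$\begin{aligned}F_S(\alpha)-F_S(\alpha^+)&\ge\beta\widetilde B_i+\beta r_ix_i^T(w_S-w)-\frac\gamma2\beta^2r_i^2\ell_i(S)\\&\ge\beta\Big[\big(1-\ell_i(S)/\tau\big)\widetilde B_i+r_ix_i^T(w_S-w)\Big].\end{aligned}$$

If $\ell^*<\tau$, Algorithm 2 applied to the scores $\ell_i(S)/\tau$ produces a layering. These scores are at most $\theta$, since $\tau\ge1$. Apart from (5), Appendix A.3 uses only three facts about the $B_i$:

$$\gamma r_i^2\le2B_i,\qquad\|w_S-w\|_{M_S}^2\le2\sum_{j\in S}B_j,\qquad nG\le\sum_iB_i.$$

All three remain true for $\widetilde B_i\ge B_i$. Thus (9), and hence (8), holds with $\rho=\frac25\beta\delta p_{\min}$.

For the converse, the damped iteration on $Q_S$ is $a^+=a-\beta e_ie_i^TAa$. Appendix A.4 applies with $v_i=\sqrt\beta A^{1/2}e_i$, and it gives (A3) with $s_i=\beta(1+\ell_i(S))$. If $\ell^*\ge\tau$, Lemma 1 provides a set $S$ with $s_i\ge2$ for all $i\notin S$. Then (A3) fails for every $p$. □

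**Proof of Corollary 1.** Let $\Omega=\operatorname{diag}(\omega_i/H_{ii})$ and $\widehat H=\Omega^{1/2}H\Omega^{1/2}$. In the variable $a=\Omega^{-1/2}(z-H^{-1}b)$, the iteration is $a^+=a-e_ie_i^T\widehat Ha$.

Choose $0<\beta\le\min\{1,\lambda_{\min}(\widehat H)\}$, and write $\widehat H=\beta(I+UU^T)$. The iteration is then the damped method for ridge regression on the rows of $U$, with $\gamma=\mu=\lambda n=1$. In any ordering, the pivot of $\widehat H$ at index $i$ is $\omega_id_i/H_{ii}$. By (A4), it also equals $\beta(1+\ell_i(S))$, where $S$ is the set of predecessors of $i$. The claim follows from Theorem 4 and (3). □

**Proof of Corollary 2.** Replace $x_i$ by $\sqrt{\sigma_i}x_i$, $\phi_i$ by $\phi_i(\cdot/\sqrt{\sigma_i})$, and $\alpha_i$ by $\alpha_i/\sqrt{\sigma_i}$. The primal iterates do not change, so we may assume that every $\sigma_i=1$. By continuity, $\ell^*<1$ still holds with $\mu=1-\zeta$ and $1/\gamma=1+\zeta$ for some $\zeta\in(0,1)$.

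Choose losses $\widetilde\phi_i$ that agree with $\phi_i$ near $x_i^Tw^*$ and have second derivative in $[1-\zeta,1+\zeta]$ everywhere. The modified problem has the same solution $(w^*,\alpha^*)$. By Lemma 1, its gap $\widetilde G$ is continuous and vanishes at $\alpha^*$.

Take $p$ and $\rho$ from Theorem 2, and let $\widetilde w^{(t)}$ be the iterates for the modified problem. Since $\frac\lambda2\|w(\alpha)-w^*\|^2\le\widetilde G(\alpha)$, summing (8) gives

$$E\sum_{t\ge0}(1-\rho/2)^{-t}\|\widetilde w^{(t)}-w^*\|^2\le\frac4{\lambda\rho^2}\widetilde G(\alpha^{(0)}).$$

Fix $\varepsilon>0$ so small that $\widetilde\phi_i'(x_i^Tw)=\phi_i'(x_i^Tw)$ for all $i$ whenever $\|w-w^*\|\le\varepsilon$. By Markov's inequality, the sum above is at most $\varepsilon^2$ with probability tending to one as $\alpha^{(0)}\to\alpha^*$. On that event, the original and modified runs with the same draws coincide, and $\|w^{(t)}-w^*\|^2\le\varepsilon^2(1-\rho/2)^t$ for all $t$. □
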